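# Lower and upper bounds for the settling time of second-order systems with monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least Upper Bound of the Settling Time (*UBST*) of a scalar system is an explicit integral. This paper shows how much of this formula survives in second-order controllers and observers with continuous, odd, monotone nonlinearities and no additive disturbance. Up to constant factors, the least *UBST* is a sum of two integrals for controllers whose damping satisfies a growth condition, and of three integrals for observers. This gives necessary and sufficient conditions for finite-time and fixed-time stability. Necessity requires either an arbitrarily small time-varying uncertainty in the damping gain, or a finiteness condition that holds for functions built from powers, exponentials and logarithms. We also prove that a controller never has a smaller least *UBST* than the scalar system defined by its damping term, and that this bound is sharp for every such term. Finally, an example shows that the finiteness condition cannot be omitted, and that a known redesign with time-varying gains can make a finite-time stable system Lyapunov unstable.

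## 1. Introduction

A system is fixed-time stable if it is stable and its solutions reach the origin within a time that does not depend on the initial condition (Polyakov, 2012). To meet a deadline with such a system, one needs an *UBST* and some knowledge of how conservative it is.

Aldana-López et al. (2021) provide both for a broad class of systems. If $\Phi$ is a suitable probability density on $\mathbb R_+$, then $\dot x=-\operatorname{sign}(x)/(T_c\Phi(|x|))$ has least *UBST* $T_c$. For second-order observers and controllers, their results are conditional. Their Propositions 4.5 and 4.6 assume that two nonlinearities have been chosen so that an auxiliary planar system is finite-time stable. Whether $T_c$ is the least *UBST*, and whether the time-varying gain remains bounded, depends on whether that system is also fixed-time stable. The nonlinearities with these properties are not identified.

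Existing results cover particular structures. Haimo (1986) studied power nonlinearities through the orbit equation. Homogeneity applies when there are homogeneous approximations at zero and infinity (Andrieu et al., 2008). Bounds independent of the initial condition are known for oscillators with superlinear powers (Souplet, 1998; Ghisi et al., 2020), and Vázquez (2003) characterized the orbits that stop in finite time for a linear spring with nonlinear friction. Nested sliding-mode controllers admit the sum of two scalar settling times as an *UBST* (Polyakov, 2012; Aldana-López et al., 2019).

The closest work is that of Seeber et al. (2021), who bound the least *UBST* of a differentiator from both sides. Their two injections are multiples of $\phi$ and $\phi\phi'$ for a single function $\phi$, so the error system is a time-scaled linear one, and their explicit bounds concern real eigenvalues. Within that class, their constants are better than ours and disturbances are allowed. To our knowledge, no two-sided bound is known for two unrelated nonlinearities.

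**Contributions:** For odd monotone nonlinearities, we prove an explicit *UBST* (Theorem 3.2) and a lower bound for each kind of term in it (Theorem 3.4). Under the hypotheses mentioned in the abstract, they characterize finite-time and fixed-time stability (Theorem 3.5). For controllers, we show that the scalar formula is the optimal lower bound for a given damping term. We also compute the least *UBST* exactly in a high-stiffness limit (Theorem 3.6). We then apply the characterization to the second-order designs of Aldana-López et al. (2021), and show that their stability conclusion needs an additional hypothesis (Theorem 4.4).

**Notation:** $\mathbb R_+=[0,+\infty)$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. Odd functions are specified on $\mathbb R_+$. Integrals with respect to monotone functions are Stieltjes integrals and may be infinite. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between positive constants.

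## 2. Preliminaries

Consider the system

$$\dot x=h(w)-\nu(t)f(x),\qquad \dot w=-g(x),\tag{1}$$

where $\nu:\mathbb R_+\to[\sigma,1]$ is measurable and $0<\sigma\le1$. We call $\nu\equiv1$ the *nominal* system. Solutions are understood in the sense of Carathéodory and need not be unique. The following assumption holds throughout.

**Assumption 2.1.** The functions $f,g,h$ are continuous, odd, nondecreasing and positive on $(0,+\infty)$. Moreover, $h$ is strictly increasing and unbounded.

Two cases are of interest.

- In the *controller case*, $g(x)=x$. Then $y=-w$ satisfies $\ddot y=-h(y)-\nu f(\dot y)$.
- In the *observer case*, $h(w)=w$. Then (1) is the error system of a second-order observer with injections $\nu f$ and $g$.

Let $G$ and $H$ be the primitives of $g$ and $h$ that vanish at zero. Both are even and convex. The energy $E=G(x)+H(w)$ satisfies

$$\dot E=-\nu f(x)g(x)\le0.\tag{2}$$

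Thus, solutions exist for all $t\ge0$, the origin is Lyapunov stable, and no solution leaves it.

**Definition 2.2.** (Settling time) The settling time of a solution is $T=\inf\{t:E(t)=0\}\in[0,+\infty]$. The least *UBST* $\mathcal T_\sigma$ is the supremum of $T$ over all solutions and all admissible $\nu$, and $\mathcal T=\mathcal T_1$. System (1) is *finite-time stable* if every $T$ is finite, and *fixed-time stable* if $\mathcal T_\sigma<+\infty$.

### 2.1. Three integrals

For $\lambda>0$, let $m_\lambda(x)=h^{-1}(\lambda f(x))$. For $0<r\le+\infty$, define

$$I(r)=\int_0^r\frac{dx}{f(x)},\qquad J_\lambda(r)=\int_0^r\frac{dm_\lambda(x)}{g(x)},\qquad K(r)=\int_0^r\frac{x\,g(x)\,dx}{f(x)\,(f(x)^2+2G(x))}.$$

We omit $r$ when $r=+\infty$. The number $I$ is the least *UBST* of $\dot x=-f(x)$. If $f$ is a bijection, $J_1$ is the least *UBST* of the reduced system $\dot w=-g(f^{-1}(h(w)))$. The integral $K$ is needed only for observers.

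In the observer case, $J_\lambda=\lambda J_1$. In the controller case, $J_\lambda(r)$ is nondecreasing in $\lambda$ by Proposition A.1(ii). The same identity gives $J_{2\lambda}(r)\le MJ_\lambda(Mr)$ if, for some $M>1$,

$$f(Mx)\ge2f(x)\quad\text{for all }x>0.\tag{3}$$

Condition (3) holds whenever $f(x)/x^\varepsilon$ is nondecreasing for some $\varepsilon>0$.

For $0<\theta<1$, let $N_\theta$ be the number of components of the open set

$$U_\theta=\{x>0:(1-\theta)H(m_\theta(x))>2\theta G(x)\}.$$

This is the set of amplitudes at which the damping is strong. For example, $U_{1/2}=\{f^2>16G\}$ in the observer case.

*Remark 1.* Suppose that $f,g,h$ are given, on finitely many intervals, by formulas made of arithmetic operations, real powers, exponentials and logarithms. Then every $N_\theta$ is finite. Indeed, the real exponential field is o-minimal (Wilkie, 1996), and it has an o-minimal expansion in which primitives of continuous definable functions are definable (Speissegger, 1999). The set $U_\theta$ is definable there, so it is a finite union of intervals.

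### 2.2. Turning points

We call $\pm(a,m_1(a))$, with $a>0$, the *turning points* of amplitude $a$.

A nominal solution starting at $(a,m_1(a))$ satisfies $\dot x\le0$ as long as $x>0$. Otherwise, take $t_1$ with $\dot x(t_1)>0$ and the last $t_0<t_1$ with $\dot x(t_0)=0$. Then $x(t_1)>x(t_0)$ and $w(t_1)<w(t_0)$, which gives $\dot x(t_1)<0$. We call this part of the solution an *inward arc*.

If the arc reaches $x=0$, then $w\le0$ there. If $w<0$, an *outward arc* follows, on which $|w|\ge m_1(|x|)$. It ends at another turning point, since all solutions tend to zero by Lemma 3.1 below. By (2), the new amplitude is at most $a$. Arcs can accumulate in finite time only at the origin, because the zeros of both $x$ and $w$ then accumulate.

## 3. Main Results

### 3.1. Upper bounds for the settling time

We first bound the time needed to halve the energy. The proof uses the familiar cross term $xw$, saturated at a scale adapted to the energy.

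**Lemma 3.1.** *Let $\lambda>1$ and $e(b)=G(b)+H(m_\lambda(b))$. For every $b>0$, the time that a solution of (1) spends in $\{2e(b)\le E\le4e(b)\}$ is at most*

$$\frac{2}{\sigma f(b)}\left(\frac{e(b)}{g(b)}+\frac{\lambda+1}{\lambda-1}\,b\right).\tag{4}$$

*In particular, every solution tends to the origin.*

*Proof.* Write $e=e(b)$ and define $\mu>0$ by $H(\mu)=e$. Then

$$h(\mu)\ge\lambda f(b),\qquad e\le\mu h(\mu).\tag{5}$$

Fix a compact time interval on which $2e\le E\le4e$. Let $t_{\rm out}$ and $t_{\rm in}$ be the times spent in it with $|x|>b$ and with $|x|\le b$. By (2),

$$g(b)\,t_{\rm out}\le\int_{\{|x|>b\}}|g(x)|\,dt\le\frac{2e}{\sigma f(b)}.\tag{6}$$

If $|x|\le b$, then $H(w)\ge2e-G(b)>e$. Hence $|w|>\mu$ and $\operatorname{sign}(w)\dot x\ge(1-1/\lambda)h(\mu)$. In particular, $|x|=b$ only on a null set of times.

Let $Z=\operatorname{sat}(x/b)\operatorname{sat}(w/\mu)$. Almost everywhere, $\dot Z\ge(1-1/\lambda)h(\mu)/b$ if $|x|<b$, and $\dot Z\ge-|g(x)|/\mu$ if $|x|>b$. Since $|Z|\le1$, integration and (6) give

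$$\frac{\lambda-1}{\lambda}\,\frac{h(\mu)}{b}\,t_{\rm in}\le2+\frac{2e}{\sigma\mu f(b)}.$$

By (5), $t_{\rm in}\le\frac{\lambda+1}{\lambda-1}\frac{2b}{\sigma f(b)}$. Together with (6), this proves (4). Since $b\mapsto e(b)$ is a homeomorphism of $\mathbb R_+$, the energy cannot have a positive limit. ∎

**Theorem 3.2.** (Explicit *UBST*) *Let $E(0)\le G(r)$. In the controller case, for every $\lambda>1$,*

$$T\le\frac3\sigma\,\frac{3\lambda+1}{\lambda-1}\,\big(I(r)+\lambda J_\lambda(r)\big).\tag{7}$$

*In the observer case,*

$$T\le\frac3\sigma\big(7I(r)+4J_1(r)+6K(r)\big).\tag{8}$$

*Proof.* Integrate the estimate of Lemma 3.1 over $0<b<r$ with respect to $de(b)/e(b)$. An instant with $E>0$ is counted when $E/4\le e(b)\le E/2$, so it receives the weight $\ln2$. Since $de=g\,db+\lambda f\,dm_\lambda$ and $2/\ln2<3$,

$$T\le\frac3\sigma\left(I(r)+\lambda J_\lambda(r)+\frac{\lambda+1}{\lambda-1}\int_0^r\frac{b\,de}{f\,e}\right).$$

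In the controller case, $e\ge b^2/2$ gives $b/e\le2/g$. The last integral is then at most $2(I(r)+\lambda J_\lambda(r))$.

In the observer case, take $\lambda=2$, so that $e=G+2f^2$. The last integral is at most $2K(r)+2\int_0^rb\,df/f^2$, which is at most $2K(r)+2I(r)$ by Proposition A.1(i). ∎

Integrating over $b>r$ instead gives an estimate for large energies. For the nominal controller and $\lambda=2$,

$$\big|\{t:E(t)\ge4e(r)\}\big|\le21\left(\int_r^{+\infty}\frac{dx}{f(x)}+2J_2\right).\tag{9}$$

### 3.2. Lower bounds for the settling time

The term $J_\lambda$ is the difficult one, because a solution can cross a slow region at high speed when $|w|$ is small. The following lemma gives a lower bound for solutions that do not do so.

**Lemma 3.3.** *Let $m=m_\theta$, $c>0$ and $0\le r_1<r<+\infty$. For a solution of (1), let $\omega(t)=\sup_{s\ge t}|w(s)|$. Suppose that $\omega(0)\ge cm(r)$, and that $\omega(t)\ge cm(|x(t)|)$ whenever $|x(t)|>r_1$. Then $T\ge c\int_{r_1}^rdm/g$.*

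*Proof.* The function $\omega$ is Lipschitz and nonincreasing, tends to zero, and satisfies $|\dot\omega|\le|g(x)|$ almost everywhere. For $cm(r_1)<u<cm(r)$, let $\xi(u)=\max\{s:cm(s)\le u\}$. While $\omega$ is in this range, $|x|\le\xi(\omega)$. Therefore,

$$T\ge\int_{cm(r_1)}^{cm(r)}\frac{du}{g(\xi(u))}=c\int_{r_1}^r\frac{dm}{g}.\qquad∎$$

**Theorem 3.4.** (Lower bounds) *Let $0<r<+\infty$ and $0<\theta<1$.*

1. *Every solution starting at $(r,0)$ satisfies $T\ge I(r)$.*
2. *In the observer case, every solution starting at $(r,0)$ satisfies $T\ge K(r)/4$.*
3. *If $\theta<\sigma<1$, there are an admissible $\nu$ and a solution with $T\ge c^2J_\theta(r)$, where $c=(1-\theta)(1-\sigma)/5$.*
4. *If $N_\theta<+\infty$, the nominal system satisfies $J_\theta\le\big(2N_\theta+\frac{2}{1-\theta}\big)\mathcal T$. If it is also finite-time stable, then $J_\theta(r)<+\infty$.*

*Proof.* **Item (1).** Define $a(t)\ge|x(t)|$ by $G(a)=E$. By (2),

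$$-g(a)\dot a\le f(a)|g(x)|\le f(a)g(a).\tag{10}$$

Thus $-\dot a\le f(a)$, while $a$ decreases from $r$ to zero.

**Item (2).** We may assume $T<+\infty$, so that $I(r)<+\infty$. Let $R(a)=(f(a)^2+2G(a))^{1/2}$. Convexity gives $(a-|x|)|g(x)|\le G(a)-G(x)=w^2/2$. Hence,

$$a|g(x)|\le xg(x)+\tfrac12w^2=\tfrac32w^2-\nu wf(x)-\tfrac{d}{dt}(xw)\le2R^2-\tfrac{d}{dt}(xw).$$

By the first inequality in (10),

$$K(r)\le\int_0^T\frac{a|g(x)|}{R^2}\,dt\le2T-\int_0^T\frac{d(xw)}{R^2}.$$

Integrate the last term by parts, using $|xw|\le aR$. The boundary term is zero at $t=0$. It tends to zero as $t\to T$, because $a/R\le a/f(a)\le I(a)$. By Proposition A.1(i) and item (1),

$$K(r)\le2T+2\int_0^r\frac{a\,dR}{R^2}\le2T+2I(r)\le4T.$$

**Item (3).** Let $m=m_\theta$. We construct a solution from $(r,m_1(r))$ with $\omega\ge c^2m(|x|)$ at all times, and then apply Lemma 3.3. By symmetry and Section 2.2, it suffices to describe the motion from a turning point $(a,m_1(a))$ until $x$ vanishes. On outward arcs we take $\nu=1$.

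Consider a nominal inward arc from this point. If $w>cm(x)$ for as long as $x>0$, we keep the whole arc. Otherwise, let $x_1>0$ be the value of $x$ at the first time that $w=cm(x)$, and put $W=m(x_1)<m_1(a)$. At an earlier time, the arc passes through a point $(x_2,W)$, and $cm(x_2)<W$. We switch to $\nu=\sigma$ at that point.

We claim that the switched solution reaches $w=-cW$ while $x\ge x_1$. Suppose not. On the rectangle $[x_1,x_2]\times[-W,W]$, we have $|h(w)|\le\theta f(x_1)$, so $\dot x<0$ for both values of $\nu$. The nominal and switched solutions are therefore graphs $w(x)$ and $\tilde w(x)>-cW$ over $[x_1,x_2]$, with slope $g/(\nu f-h)$. They meet at $x_2$, and $\tilde w'>w'$ wherever they meet. Hence $\tilde w\le w$.

Let $P(w)=w-H(w)/f(x_1)$, so that $P'\ge1-\theta$ on $[-W,W]$. Along either graph,

$$\frac{dP}{dx}=\frac{g(x)}{f(x_1)}\cdot\frac{f(x_1)-h}{f(x)-h}\cdot\frac{f(x)-h}{\nu f(x)-h}.$$

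The second factor is positive and nonincreasing in $h$. The third equals $1$ for $\nu=1$. For $\nu=\sigma$, it is at least $1+\delta$, where $\delta=(1-\sigma)/2$. Integration over $[x_1,x_2]$ gives

$$P(W)-P(-cW)>(1+\delta)\big(P(W)-P(cW)\big).$$

Since $P(cW)-P(-cW)=2cW$, it follows that $2c>\delta(1-\theta)(1-c)=\frac52c(1-c)$. This contradicts $c<1/5$ and proves the claim.

We return to $\nu=1$ when $w=-cW$. Then $x$ decreases to zero in finite time, with $w\le-cW$. From the first switch until that time, $\omega\ge cW\ge c^2m(x_2)\ge c^2m(x)$, as required.

**Item (4).** Again let $m=m_\theta$. Take a component $(r_1,r_2)$ of $U_\theta$ and a nominal solution starting at a turning point of amplitude $s\in(r_1,r_2)$. We show that $|w|\ge m(|x|)/2$ whenever $|x|>r_1$. This holds on outward arcs.

On an inward arc with $x>0$, suppose that $w=m(x)/2$ for the first time at $t_1$, with $x(t_1)>r_1$. Let $t_0<t_1$ be the last time at which $w=m(x)$. On $[t_0,t_1]$, we have $0<h(w)\le\theta f(x)$, and so

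$$-\tfrac{d}{dt}G(x)\ge-\tfrac{1-\theta}{\theta}\,\tfrac{d}{dt}H(w).$$

Moreover, $w(t_1)\le w(t_0)/2$, so $H(w(t_1))\le H(w(t_0))/2$. Integration gives $2\theta G(x(t_0))\ge(1-\theta)H(m(x(t_0)))$, which contradicts $x(t_0)\in U_\theta$. Lemma 3.3 now yields

$$\int_{r_1}^{s}\frac{dm}{g}\le2T.\tag{11}$$

Outside $U_\theta$, the variable $v=H(m(x))$ satisfies $x\ge G^{-1}(v/\zeta)$, where $\zeta=2\theta/(1-\theta)$. Since $dv=\theta f\,dm$ and $fg$ is nondecreasing on $\mathbb R_+$,

$$\int_{(0,r)\setminus U_\theta}\frac{dm}{g}\le\frac1\theta\int_0^{\zeta G(r)}\frac{dv}{(fg)(G^{-1}(v/\zeta))}=\frac{2I(r)}{1-\theta}.\tag{12}$$

The first assertion follows by letting $s\to r_2$ in (11), summing over the components, and using (12) and item (1).

For the second assertion, only convergence at zero matters. Since $N_\theta$ is finite, some interval $(0,s]$ is either contained in $U_\theta$ or disjoint from it. Then (11) or (12) applies. ∎

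### 3.3. Necessary and sufficient conditions

Let $\Sigma(r)=I(r)+J_1(r)$ in the controller case, and $\Sigma(r)=I(r)+J_1(r)+K(r)$ in the observer case.

**Theorem 3.5.** (Characterization of finite-time and fixed-time stability) *Consider the observer case, or the controller case under (3). Suppose that $\sigma<1$ or $N_{1/2}<+\infty$. Then (1) is finite-time stable if and only if $\Sigma(1)<+\infty$, and fixed-time stable if and only if $\Sigma<+\infty$. Moreover,*

$$\Sigma/C\le\mathcal T_\sigma\le C\,\Sigma,$$

*where $C$ depends only on $\sigma$, on $M$ in the controller case, and on $N_{1/2}$ if $\sigma=1$. For the nominal observer,*

$$\frac{\Sigma}{4N_{1/2}+13}\le\mathcal T\le21\,\Sigma.$$

*Proof.* Use Theorem 3.2 with $\lambda=2$ and Theorem 3.4 with $\theta=1/2$. If $\sigma\le1/2$, use item (3) with $3/4$ in place of $\sigma$, which only restricts $\nu$. By Section 2.1, $J_{1/2}$, $J_1$ and $J_2$ are comparable, and they converge at zero together. Finally, $\Sigma(1)<+\infty$ implies $\Sigma(r)<+\infty$ for every finite $r$. ∎

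*Remark 2.* For controllers without (3), the condition $I+J_\lambda<+\infty$ for some $\lambda>1$ is still sufficient for fixed-time stability. The same condition for all $\lambda<1$ is necessary if $\sigma<1$ or if Remark 1 applies. Replacing $h$ by $kh$ changes $J_\lambda$ into $J_{\lambda/k}$. In these cases, fixed-time stability is therefore decided for all gains $k>0$ except at most one.

### 3.4. Sharpness of the lower bound for controllers

By Theorem 3.4, no position feedback $h$ makes $\mathcal T$ smaller than $I$. We now show that $I$ can be approached.

Given $h_0$ as in Assumption 2.1, with primitive $H_0$, consider

$$x'=h_0(u),\qquad u'=-x.\tag{13}$$

Its nonzero solutions are unique and periodic, since they move with nonzero speed on the regular closed curves $x^2+2H_0(u)=\rho^2$. Let $\bar f(\rho)$ be the time average of $xf(x)/\rho$ on such a curve.

**Theorem 3.6.** (Sharp constants) *Consider the nominal controller, with $I<+\infty$.*

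1. *Suppose that $J_\lambda<+\infty$ for $h=h_0$ and some $\lambda>0$. Then, for $h(w)=\varepsilon^{-1}h_0(w/\varepsilon)$,*
$$\lim_{\varepsilon\to0^+}\mathcal T=\int_0^{+\infty}\frac{d\rho}{\bar f(\rho)}\in[I,3I].\tag{14}$$
2. *For every such $f$, the infimum of $\mathcal T$ over all $h$ satisfying Assumption 2.1 equals $I$.*
3. *The constant $3$ in (14) cannot be reduced.*

*Proof.* **Item (1).** For the scaled feedback, $m_2=\varepsilon h_0^{-1}(2\varepsilon f)$. Hence, as $\varepsilon\to0$, we have $J_2\to0$ and, with $\lambda=2$ in Lemma 3.1, $e(r)\to r^2/2$. Put $\rho=\sqrt{2E}$ and fix $0<r_1<r_2$. By (7) and (9), the time spent with $0<\rho\le r_1$ or $\rho\ge r_2$ is at most

$$21\,I(r_1)+21\int_{r_2/3}^{+\infty}\frac{dx}{f(x)}+o(1),\tag{15}$$

uniformly over all solutions.

Between these levels, we use classical averaging. In the variable $u=w/\varepsilon$ and the time $t/\varepsilon$,

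$$x'=h_0(u)-\varepsilon f(x),\qquad u'=-x,\qquad\rho'=-\varepsilon xf(x)/\rho.$$

Uniqueness for (13) implies continuous dependence on the initial state and the vector field (Hartman, 1964, Chapter II). Thus $\bar f$ and the period $\Pi(\rho)$ of (13) are continuous and positive. For the same reason, during a $t$-interval of length $\varepsilon\Pi(\rho)$, the variable $\rho$ decreases by $\varepsilon\Pi(\rho)(\bar f(\rho)+o(1))$, uniformly for $r_1\le\rho\le r_2$. Summing over these intervals, the time from $r_2$ to $r_1$ tends uniformly to $\int_{r_1}^{r_2}d\rho/\bar f$. Letting $r_1\to0$ and $r_2\to+\infty$ in (15) proves the limit.

On an orbit of (13), $|x'|$ decreases with $|x|$. The time distribution of $|x|$ therefore has a nondecreasing density on $(0,\rho)$. Chebyshev's integral inequality gives

$$f_*(\rho):=\frac1{\rho^2}\int_0^\rho xf(x)\,dx\le\bar f(\rho)\le f(\rho).$$

By Proposition A.1(iii), $\int_0^{+\infty}d\rho/f_*\le3I$. This proves (14).

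**Items (2) and (3).** Take $h_0(w)=w^q+\eta f(\sqrt w+w^2)$ with $q,\eta>0$. For this function, $m_\eta(x)\le\min\{x^2,\sqrt x\}$, so $J_\eta\le3$ and item (1) applies. As $\eta\to0$, continuous dependence gives

$$\bar f(\rho)\to\int_0^1sf(\rho s)\,\pi_q(s)\,ds,$$

where $\pi_q$ is the probability density proportional to $(1-s^2)^{-q/(q+1)}$. This expression tends to $f(\rho)$ as $q\to+\infty$, and to $f_*(\rho)$ as $q\to0$. All these limits pass under the integral in (14), because $1/f_*$ is an integrable majorant.

The limit $q\to+\infty$ proves item (2). For item (3), let $q\to0$ with $f(x)=x^{1-\delta}+x^{1+\delta}$ and $0<\delta<1$. Then $f_*\le f/(3-\delta)$, and $\delta$ is arbitrary. ∎

## 4. Examples of second-order systems

### 4.1. Autonomous systems

All systems in this section are nominal. The first example generates a continuous controller from two scalar systems with monotone densities.

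**Example 4.1.** Let $\Phi_1,\Phi_2$ be continuous, strictly decreasing probability densities on $(0,+\infty)$ with $\Phi_i(0^+)=+\infty$. Let $\phi_i$ be the odd extension of $1/\Phi_i$. For

$$\ddot y=-\frac{30}{T_c}\left[\phi_2(\dot y)+3\,\phi_2\!\left(\frac{90}{T_c}\phi_1(y)\right)\right],$$

we have $I=T_c/30$ and $J_3=T_c/90$. Theorems 3.2 and 3.4 give $T_c/30\le\mathcal T\le T_c$, whatever the two densities are.

**Example 4.2.** Remark 1 and Theorem 3.5 decide the following cases.

(i) The controller with $f=x^{p_1}+x^{p_2}$ and $h=w^{q_1}+w^{q_2}$, where $0<p_1\le p_2$ and $0<q_1\le q_2$, is fixed-time stable if and only if $q_1<p_1<1<p_2<q_2$.

(ii) Let $f=x\ln^p(1/x)$ and $h=w\ln^q(1/w)$ on a small interval next to zero, continued as linear functions. This controller is finite-time stable if and only if $p>1$ and $q>p+1$.

(iii) Consider the observer with $f=x^{1/2}+x^q$ and $g=x^{1-p}\exp(x^p)$, where $q>1$ and $1/2<p<1$. Up to constants, these injections belong to rows (i) and (iii) of Table 1 of Aldana-López et al. (2021). Both $I$ and $J_1$ are finite. The integrand of $K$ is integrable at zero and asymptotic to $\frac p2x^{p-q}$ at infinity. Hence the observer is fixed-time stable if and only if $q>1+p$. In particular, $K$ cannot be omitted.

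### 4.2. Non-autonomous systems

Let $\kappa(t)=1/(T_c-t)$ for $0\le t<T_c$. The observer and the controller in Propositions 4.5 and 4.6 of Aldana-López et al. (2021) are

$$\dot z_1=-\kappa k_1g_1(z_1)+z_2,\qquad\dot z_2=-\kappa^2k_2g_2(z_1),\tag{16}$$

$$\dot z_1=z_2,\qquad\dot z_2=-\kappa^2k_1g_1(z_1)-\kappa^2k_2g_2(z_2/\kappa).\tag{17}$$

Their auxiliary systems, in the variable $y$, are obtained from

$$\tau=-\ln(1-t/T_c),\qquad z_1=y_1,\qquad z_2=e^\tau y_2/T_c.\tag{18}$$

For odd $g_1,g_2$, direct differentiation puts both in the nominal form (1):

| System | $x$ | $w$ | $f(x)$ | $g(x)$ | $h(w)$ |
|---|---|---|---|---|---|
| (16) | $y_1$ | $y_1+y_2$ | $k_1g_1(x)+x$ | $k_1g_1(x)+k_2g_2(x)$ | $w$ |
| (17) | $y_2$ | $-y_1$ | $k_2g_2(x)+x$ | $x$ | $k_1g_1(w)$ |

**Corollary 4.3.** *Suppose that these functions satisfy Assumption 2.1 and $N_{1/2}<+\infty$, and also (3) in the case of (17). Then all solutions starting at $t=0$ reach the origin before $T_c$ if and only if $\Sigma(1)<+\infty$. In that case:*

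1. *The origin is Lyapunov stable for the initial time $t=0$.*
2. *The least UBST is $T_c(1-e^{-\mathcal T})$. It equals $T_c$ if and only if $\Sigma=+\infty$.*
3. *The supremum of the gain $\kappa$ used before convergence is $e^{\mathcal T}/T_c$. It lies between $e^{\Sigma/C}/T_c$ and $e^{C\Sigma}/T_c$.*

*Proof.* By (18), an auxiliary settling time $T$ corresponds to $t=T_c(1-e^{-T})$, when $\kappa=e^T/T_c$. The equivalence and items (2) and (3) follow from Theorem 3.5. By Theorem 3.2, $T$ is bounded near the origin. The factor $e^\tau$ in (18) is thus uniformly bounded until convergence, so stability passes from $y$ to $z$. ∎

### 4.3. A finite-time stable system whose redesign is unstable

The two propositions cited above assume only that the auxiliary system is finite-time stable and has a Lyapunov function with $\dot V\le-\mathcal H(V)$, for a positive definite $\mathcal H$. The next result shows that this is not enough for stability.

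**Theorem 4.4.** (Failure without the finiteness condition) *Let $g(x)=x^p$ and $h(w)=w^q$, with $(p,q)=(1,1/3)$ in the controller case and $(p,q)=(1/2,1)$ in the observer case. There is an $f$ satisfying Assumption 2.1, locally Lipschitz away from zero, such that:*

1. *The nominal system has unique forward solutions and is finite-time stable.*
2. *$J_\lambda(r)=+\infty$ for all $\lambda,r>0$.*
3. *The corresponding system (17) or (16) has solutions $z^k$ with $z^k(0)\to0$ and $\sup_t\|z^k(t)\|\to+\infty$.*

*Proof.* Fix a small $w_0>0$, and let $w_{k+1}=w_k^2$ and $f_k=h(w_k)$. The function

$$B_k(w)=\int_w^{w_k}(f_k-h(s))\,ds$$

is nonnegative and decreasing for $w\le w_k$. Define $a_k,b_k>0$ by

$$G(b_k)=B_k(w_{k+1}),\qquad G(a_k)=B_k(2w_{k+1})+G(b_{k+1}).$$

For small $w_0$, we have $G(a_k)\asymp G(b_k)\asymp w_k^{q+1}$, with constants independent of $w_0$, and

$$B_k(w_{k+1})-B_k(2w_{k+1})\ge w_{k+1}\big(f_k-h(2w_{k+1})\big)>w_{k+1}f_{k+1}\ge G(b_{k+1}).$$

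Hence $b_{k+1}<a_k/2<a_k<b_k$. In both cases, $g(a_k)\asymp g(b_k)\asymp w_k^{2/3}$.

Set $f=f_0$ on $[b_1,+\infty)$. For $k\ge1$, set $f=f_k$ on $[b_{k+1},a_k]$ and interpolate linearly on $[a_k,b_k]$. The interval $[a_k,b_k]$ contributes at least $\lambda^{1/q}(w_{k-1}-w_k)/g(b_k)\asymp w_{k-1}^{-1/3}$ to $J_\lambda$. This proves item (2).

*Uniqueness.* The field is locally Lipschitz off the axes. Away from the origin, it is transversal to each axis and locally Lipschitz in the coordinate along that axis. Taking the other coordinate as the independent variable gives uniqueness there. No solution leaves the origin.

*Absence of overshoot.* The function $L_k=G(x)+B_k(w)$ satisfies

$$\dot L_k=g(x)\,(f_k-f(x)).\tag{19}$$

Consider an inward arc from $(a,m_1(a))$ with $a\le b_1$. Along it, $h(w)\le f(x)$. If $b_{k+1}\le a\le b_k$, then at some time

$$w=w_k,\qquad b_{k+1}\le x\le b_k.\tag{20}$$

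From that time, and while $x\ge b_{k+1}$, (19) gives $B_k(w)<G(b_k)$, that is, $w>w_{k+1}$. Thus $x<b_{k+1}$ when $w$ reaches $w_{k+1}$. At that time also $x\ge b_{k+2}$, because $f(x)\ge f_{k+1}$. This is (20) for $k+1$. By induction, the solution stays in

$$D=\{x>0,\ 0<h(w)\le f(x)\}$$

unless it reaches the origin.

*Finite-time convergence.* Suppose that some solution never reaches the origin. It tends to the origin by Lemma 3.1. If it has arbitrarily late turning points, it eventually stays in $D$ or $-D$ by the previous step. Otherwise, $x$ is eventually strictly monotone. Up to symmetry, $x$ then decreases to zero, and so does $w$. In either case, we may assume that the solution stays in $D$ forever.

For large $k$, $L_k$ is constant while $x$ crosses $[b_{k+1},a_k]$, so that

$$B_k(w)\ge G(a_k)-G(x).\tag{21}$$

At $x=b_{k+1}$, this gives $w\le2w_{k+1}$. Hence, for large $k$, the passage from $b_k$ to $a_k/2$ takes at most $2w_k/g(a_k/2)$.

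For $b_{k+1}\le x\le a_k/2$, (21) gives

$$G(a_k)/2\le B_k(w)\le w_k(f_k-h(w))=w_k|\dot x|.$$

This passage therefore takes at most $a_kw_k/G(a_k)=(p+1)w_k/g(a_k)$. Both passage times are $O(w_k^{1/3})$, which is summable. Thus $x$ vanishes in finite time, a contradiction. This proves item (1).

*Instability.* Start at the turning point $(b_k,w_{k-1})$, which tends to the origin as $k\to+\infty$. Since $|\dot w|\le g(b_k)$, at the time

$$\tau_k=\frac{w_{k-1}}{2g(b_k)}\asymp w_{k-1}^{-1/3}$$

we still have $w\ge w_{k-1}/2>w_k$, and hence $a_k<x\le b_k$. In the controller case, $y_2=x>a_k\asymp w_{k-1}^{4/3}$. In the observer case, $y_2=w-x\ge w_{k-1}/4$ for large $k$. In both cases, $z_2=e^{\tau_k}y_2/T_c\to+\infty$, which proves item (3). ∎

*Remark 3.* These systems satisfy the hypotheses of Propositions 4.5 and 4.6 of Aldana-López et al. (2021), with $g_1,g_2$ read from the table. The resulting $g_i$ are not all monotone, which those propositions do not require. A continuous, globally asymptotically stable system has a smooth, radially unbounded, strict Lyapunov function $V$ (Kurzweil, 1956). For $\mathcal H$, take a positive definite Lipschitz minorant of $v\mapsto\min_{V=v}(-\dot V)$. Convergence before $T_c$ does hold, as those propositions state, but Lyapunov stability fails.

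*Remark 4.* Bhat and Bernstein (2000) showed that a planar finite-time stable system can have a locally unbounded settling time. Theorem 4.4 obtains this behavior within the controller and observer structures. It is also known that unbounded gains can prevent stability that is uniform in the initial time (Aldana-López, Seeber, et al., 2021). Here, stability fails for a fixed initial time.

## 5. Conclusions and future work

We bounded the settling time of second-order controllers and observers with odd monotone nonlinearities from both sides by explicit integrals. Under the hypotheses of Theorem 3.5, these integrals decide finite-time and fixed-time stability, and they determine the least *UBST* up to constant factors. They also identify the admissible nonlinearities, within this class, for the second-order designs of Aldana-López et al. (2021). The constants in Theorem 3.6 are optimal, whereas those in Theorem 3.5 are not claimed to be. Their best values, additive disturbances and higher orders remain for future work.

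## Appendix A. Auxiliary identities

**Proposition A.1.** *Let $R$ be continuous and nondecreasing on $\mathbb R_+$, with $R(0)=0$ and $R>0$ elsewhere. Then:*

*(i) $\displaystyle\int_0^r\frac{b\,dR}{R^2}\le\int_0^r\frac{db}{R}$.*

*(ii) $\displaystyle\int_0^r\frac{dR}{b}=\frac{R(r)}r+\int_0^r\frac{R}{b^2}\,db$, where the first term is omitted if $r=+\infty$.*

*(iii) $\displaystyle\int_0^{+\infty}\frac{\rho^2\,d\rho}{\int_0^\rho bR\,db}\le3\int_0^{+\infty}\frac{db}{R}$.*

*Proof.* For (i) and (ii), write $b=\int_0^bds$ and $1/b=\int_b^{+\infty}s^{-2}ds$, and apply Tonelli's theorem. Item (iii) is an inequality of Hardy–Knopp type, with the usual proof. By Cauchy–Schwarz, $\rho^6/9\le\int_0^\rho bR\,db\int_0^\rho b^3R^{-1}db$. The integrand is thus at most $9\rho^{-4}\int_0^\rho b^3R^{-1}db$, and Tonelli's theorem gives the result. ∎
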